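# Recursion and Tree Depth for $\mathcal V$-Polyhedral Disjunctive Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what simple $\mathcal V$-polyhedral disjunctive cuts (VPCs) can prove when they are applied in rounds to a mixed 0-1 program. These cuts use only the optimal basis cone at each leaf of a branch-and-bound tree. For unrestricted disjunctive cuts, recursion with two-leaf trees reaches the bound of any tree. For simple VPCs, we show that recursion can replace the width of a tree but not its depth. The bound of any tree of depth $d$ is reached by finitely many simple VPCs from trees with at most $d+1$ leaves. In contrast, there are pure 0-1 programs solved by a tree of depth $d$ on which no finite sequence of simple VPCs from shallower trees closes the gap. We also show that adding more cuts can be harmful. On a family of instances, adding every available cut in every round closes an arbitrarily small fraction of the gap, even in the limit, while five selected cuts from the same trees close all of it.

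## 1 Introduction

This paper determines how large a disjunction must be for *simple $\mathcal V$-polyhedral disjunctive cuts* (VPCs) to solve a mixed 0-1 program recursively. Balas and Kazachkov [3] introduced these cuts so that one large disjunction, the leaves of a partial branch-and-bound tree, could do the work of many rounds of cuts. To make this affordable, they relax each leaf to the basis cone at its optimal solution. Their theory concerns a single round, as does the later work on strengthening [11]. We ask the converse question, which does not appear to have been considered: can many rounds do the work of a large tree?

Without the cone relaxation, the answer is classical. Two-term disjunctions give the convex hull of a mixed 0-1 set by sequential convexification [1], and they support a finite cutting plane algorithm [2]. Dash [7] and Basu, Conforti, Di Summa, and Jiang [4] convert a branch-and-bound proof for a 0-1 polytope into an equally short proof with such cuts. The infinite-rank example of Cook, Kannan, and Schrijver [6], its multiterm extension by Jörg [10], and the convergence to a wrong value found by Owen and Mehrotra [12] all use general integer variables. Gomory and Hoffman [8] proved nonconvergence for the much weaker Dantzig cuts. These results do not settle the question for simple VPCs, where the available cuts depend on the leaf optima, and each round moves those optima.

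We find a sharp threshold. A tree of depth $d$ may have $2^d$ leaves, but its bound can always be reached using trees with at most $d+1$ leaves (Theorem 4). If the branching constraints are imposed as equations, then $2^{O(d)}$ cuts suffice, whatever the data (Theorem 5). Trees of depth $d-1$ do not suffice, regardless of their size and of how bases and cuts are selected (Theorems 6 and 8). In particular, with $p$ binary variables, the number of leaves needed for finite convergence is exactly $p+1$.

Cut selection also matters. In Theorem 11, the procedure that adds all simple VPCs from all trees of a given depth converges to a wrong value, although five cuts from those trees solve the instance.

**Paper organization.** Section 2 gives a necessary condition and a sufficient condition for an inequality to be a simple VPC. Section 3 replaces wide trees by recursion, and Section 4 shows that depth cannot be replaced. Section 5 analyzes the procedure that adds every cut.

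**Notation.** Let $P=\{x\in\mathbb R^n: Ax\ge b\}$ be a nonempty pointed rational polyhedron whose constraints include $0\le x_j\le1$ for $j\in\mathcal I$. We minimize $c^\top x$, assumed bounded below on $P$, over
$$P_I=\{x\in P: x_j\in\{0,1\}\text{ for }j\in\mathcal I\}.$$
A *relaxation* $Q$ consists of the constraints of $P$ and finitely many inequalities valid for $P_I$. Its optimal value is $z(Q)$, with $z(\emptyset)=\infty$.

A *tree* $\mathcal T$ branches at least once, always on a disjunction $(x_j\le0)\vee(x_j\ge1)$ with $j\in\mathcal I$ not yet fixed. For a node $t$, let $Q^t$ be $Q$ with the branching constraints of $t$. Variables not fixed at $t$ are *free*. The *disjunctive lower bound* of $\mathcal T$ is the minimum of $z(P^t)$ over its leaves.

For $\tau\in\{0,1\}$, the symbol $|x_j-\tau|$ stands for the affine function $x_j$ or $1-x_j$. If $u$ is a node, or any assignment of values $u_j\in\{0,1\}$ to some variables, set
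$$\Delta_u(x)=\sum_{j\text{ fixed by }u}|x_j-u_j|.$$
We write $u\oplus j$ for $u$ with the value of $x_j$ flipped, $e$ for the all-ones vector, $e_i$ for a unit vector, and $[d]$ for $\{1,\dots,d\}$.

## 2 Recognizing simple VPCs

A *cobasis* of $Q^t$ is a set of $n$ linearly independent constraints that are tight at a vertex $p^t$. These constraints define the *basis cone* $C^t\supseteq Q^t$. The cobasis is *optimal* if $c$ is a nonnegative combination of its coefficient vectors.

**Definition 1.** An inequality is a *simple VPC* for $Q$ from $\mathcal T$ if, for some choice of an optimal cobasis in each nonempty leaf $Q^t$, it is valid for all the cones $C^t$. A *round* adds finitely many simple VPCs for the current relaxation, possibly from different trees and cobases.

These are the inequalities valid for the simple point-ray hull of [3]. We do not impose the normalization used there, which keeps only cuts violated by a given optimal solution of $Q$. Leaves are not pruned by bound, so all cuts are valid for $P_I$. Note that $c^\top x\ge\min_t z(Q^t)$ is always a simple VPC when its right-hand side is finite.

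Our negative results use only the following property.

**Proposition 2.** *If $\alpha^\top x\ge\beta$ is a simple VPC, then every nonempty leaf $Q^t$ has a vertex $p^t$ that satisfies the inequality and minimizes both $c^\top x$ and $\alpha^\top x$ over $Q^t$.*

*Proof.* Both functions are bounded below on $C^t$, so both are minimized at its apex. ∎

In the other direction, a standard perturbation argument shows that the cones lose nothing for inequalities nearly parallel to the objective. It will be important that the permitted angle does not depend on right-hand sides.

**Proposition 3.** *For every finite $\mathcal A\subset\mathbb R^n$ and $w\in\mathbb R^n$, there is a rational $\sigma>0$ with the following property. Suppose $Q$ is described by those of its constraints whose coefficient vectors lie in $\mathcal A$. Then every inequality $(c+\sigma w)^\top x\ge\beta$ that is valid for all leaves $Q^t$ of a tree is a simple VPC from that tree.*

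*Proof.* The subsets of $\mathcal A\cup\{\pm e_j:j\in\mathcal I\}$ generate finitely many cones, all closed. Choose $\sigma$ so small that each of these cones that contains $c+\sigma w$ also contains $c$.

A nonempty leaf is pointed, and $(c+\sigma w)^\top x$ is bounded below on it. Hence it has a cobasis optimal for $c+\sigma w$ that uses only the stated constraints and branching constraints. The inequality is valid for the cone of this cobasis. By the choice of $\sigma$, the cobasis is also optimal for $c$. ∎

## 3 Replacing a wide tree by recursion

As in [4, 7], we process a given tree from the bottom up, deriving a rotated objective inequality for each node. The rotations used there need not be simple VPCs. We therefore raise the bound in stages, arranged so that the last cut of a stage makes all earlier cuts redundant.

Every tree we use is a *path tree*, meaning that its internal nodes form a path. A path tree of depth $d$ has $d+1$ leaves.

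### 3.1 Finite convergence

**Theorem 4.** *Let $\mathcal T$ have depth $d$, and let $\gamma\in\mathbb R$ be at most its disjunctive lower bound. There is a finite sequence of simple VPCs, each from a tree with at most $d+1$ leaves, after which $z(Q)\ge\gamma$.*

*Proof.* List the internal nodes of $\mathcal T$ as $u_1,\dots,u_s$, with descendants before ancestors, so that $u_s$ is the root. Let $w_i$ be the gradient of $\Delta_{u_i}$. Choose $\sigma_1,\dots,\sigma_s$ in order by applying Proposition 3 to $w_i$ and
$$\mathcal A_i=\{\text{rows of }A\}\cup\{c\}\cup\{c+\sigma_kw_k:k<i\}.$$
Set $\eta=\min_i\sigma_i$.

Say that $Q$ is *at level $h$* if it equals $P\cap\{c^\top x\ge h\}$ and, when $h>z(P)$, has $c^\top x\ge h$ among its constraints. Initially the level is $z(P)$. Given level $h$, take any $h'$ with $h<h'\le\min\{h+\eta,\gamma\}$, and add the following cuts in order:
$$c^\top x+\sigma_i\Delta_{u_i}(x)\ge h',\qquad i=1,\dots,s.\tag{1}$$

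To derive cut $i$, use the path tree whose internal nodes are $u_i$ and its ancestors. It has at most $d+1$ leaves, of three kinds.

- On a leaf that is not a child of $u_i$, we have $\Delta_{u_i}\ge1$. The left-hand side of (1) is then at least $h+\sigma_i\ge h'$.
- On a child of $u_i$ that is a leaf of $\mathcal T$, we have $c^\top x\ge\gamma\ge h'$.
- On a child $u_k$ that is internal in $\mathcal T$, we have $\Delta_{u_k}=0$. The earlier cut $k$ then gives $c^\top x\ge h'$.

Thus cut $i$ is valid for every leaf. The current relaxation is described by constraints with coefficient vectors in $\mathcal A_i$, so the cut is a simple VPC by Proposition 3.

Cut $s$ is $c^\top x\ge h'$. On $P$, it implies the other cuts in (1), so the relaxation is now at level $h'$. Since $\eta$ does not depend on $h$, finitely many stages reach $\gamma$. ∎

No cut has to be deleted in this process. Moreover, applying the proof of Proposition 3 to $Q$ itself shows that each nonredundant cut in (1) removes an optimal vertex of the current relaxation. The construction does rely on choosing among optimal cobases, and its cuts need not define facets of the point-ray hull.

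### 3.2 Bounding the number of cuts

The step $\eta$ depends on the data and may be very small. This dependence can be removed under *equality branching*, in which the branching constraints are the equations $x_j=0$ and $x_j=1$. They then belong to every cobasis, have unrestricted multipliers, and contribute no rays.

Propositions 2 and 3 and Theorem 4 hold in this setting with the same proofs. So do the results of Sections 4 and 5, since every cobasis constructed there contains the branching constraints.

**Theorem 5.** *Under equality branching, at most $4\cdot12^d$ cuts are needed in Theorem 4.*

*Proof.* Let $\mathcal F$ consist of all 0-1 assignments to a subset of the variables fixed at some leaf of $\mathcal T$. Then $|\mathcal F|\le 2^d3^d$. Call a real number *critical* if it is the minimum or maximum of $c^\top x$ over $P^G$ for some $G\in\mathcal F$. There are at most $2\cdot6^d$ critical values, and $z(P)$ is one of them.

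One stage of (1) moves from a critical level to a slightly higher level. We show that $s$ further cuts move from level $h$ to level $h'\le\gamma$ whenever $[h,h')$ contains no critical value. This gives at most $2s<2\cdot2^d$ cuts per critical value, proving the theorem.

If $c^\top x$ takes a value in $[h,h')$ on $P^G$, then $h$ is interior to its range on $P^G$. In that case, fix a point $q^G$ in the relative interior of $P^G$ with $c^\top q^G=h$. Choose $L\ge h'-h$ such that $L\Delta_N(q^G)\ge h'-h$ whenever $N,G\in\mathcal F$ and $\Delta_N(q^G)>0$. We use cuts of the form
$$c^\top x+L\Delta_N(x)\ge h',\qquad N\in\mathcal F.\tag{2}$$
If (2) removes $q^G$, then $\Delta_N$ vanishes at $q^G$, and hence on all of $P^G$. So at all times, each $G\in\mathcal F$ is either *high*, meaning $z(Q^G)\ge h'$, or *low*, meaning that $q^G$ exists and lies in $Q$. The leaves of $\mathcal T$ are high.

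Process the internal nodes in the same order as before. Let $u$ be the current node, whose children are high by induction. Start from $N=u$. While $N\oplus j$ is high for some $x_j$ fixed by $N$, remove $x_j$ from $N$. At termination, every $N\oplus j$ is low.

Build the path tree that reaches $u$ by fixing first the variables of $N$ and then the removed variables in reverse order, and that finally branches at $u$ as $\mathcal T$ does. It has at most $d+1$ leaves. Every leaf below $N$ is high. On an optimal cone of such a leaf, $c^\top x\ge h'$ and $\Delta_N=0$, so (2) holds.

Any other leaf $t$ contains a low assignment $G=N\oplus j$. Consider the following constraints, all tight at $q^G$: the equations of $t$, one bound on each remaining variable of $N$, and $c^\top x\ge h$. They are linearly independent, because $c^\top x$ is not constant on $P^G$. They define a nonempty face of $Q^t$, so they extend to a cobasis at a vertex of that face. This cobasis contains $c^\top x\ge h$ and is therefore optimal. On its cone, $c^\top x\ge h$ and $\Delta_N\ge1$, so (2) holds again.

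Thus (2) is a simple VPC, and it makes $u$ high. At the root it reads $c^\top x\ge h'$, which puts the relaxation at level $h'$. ∎

## 4 Limits of shallow trees

We now show that the depth in Theorem 4 cannot be reduced. Following the pattern of [6], we exhibit points near an optimal solution that survive each round. Here they survive because some expensive leaf already equals the convex hull of its integer-feasible points. No cut can change that leaf, so it restricts the coefficients of simple VPCs forever.

### 4.1 Arbitrarily slow progress

For $d\ge2$ and rational $W>1$, consider
$$
\begin{aligned}
\min\quad&y\\
&y\ge-We^\top x\\
&y\ge(d+2)x_j-e^\top x-1\qquad\text{for all }j\in[d]\\
&x\in\{0,1\}^d,\quad y\in\mathbb R.
\end{aligned}\tag{3}
$$
On a face $x_j=1$, the constraints on $y$ reduce to $y\ge d+1-e^\top x$, which implies $y\ge1$. At $x=0$, they reduce to $y\ge0$. The optimal value is therefore $0$. It is the disjunctive lower bound of the path tree of depth $d$ that leads to $x=0$.

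**Theorem 6.** *Let $\theta=(W-1)/(W+d+1)$. After any $r$ rounds of simple VPCs from trees of depth at most $d-1$, at least a fraction $\theta^{r+1}$ of the integrality gap of (3) remains.*

*Proof.* The set $P_I$ contains $(v,y)$ for every $v\in\{0,1\}^d$ and all large $y$. Hence every valid inequality not implied by the bounds has the form $y\ge\ell(x)$ with $\ell$ affine. Each face $P\cap\{x_j=1\}$ is the convex hull of its integer-feasible points, so it lies in every relaxation.

Let $q^i(\xi)=(\xi e_i,-W\xi)$. For $\xi_0=1/(W+d+1)$, all the points $q^i(\xi_0)$ lie in $P$. Suppose $Q$ contains $q^i(\xi)$ for all $i$, where $0<\xi\le\xi_0$. Since $(0,0)\in P_I$, it also contains all $q^i(\theta\xi)$. We show that these latter points satisfy every simple VPC $y\ge\ell(x)$ for $Q$ from a tree of depth at most $d-1$.

Let $t$ be the leaf containing $x=0$, and let $t'$ be any leaf in the subtree rooted at the sibling of $t$. The leaf $t'$ has a free variable $x_i$, which is also free at $t$. Some variable is fixed to $1$ at $t'$, so the unique optimum of $Q^{t'}$ sets all free variables of $x$ to $1$. From that point, we can decrease $x_i$ by $1$ and increase $y$ by $1$ within $Q^{t'}$. By Proposition 2, this does not decrease $y-\ell(x)$. The coefficient of $x_i$ in $\ell$ is therefore at least $-1$.

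Since $q^i(\xi)\in Q^t$ satisfies the cut, it follows that $\ell(0)\le-(W-1)\xi$. Also, $\ell(e_k)\le d$ for every $k$, because $(e_k,d)\in P_I$. Using $(W-1)\xi\le1$, we obtain
$$
\ell(\theta\xi e_k)\le-(1-\theta\xi)(W-1)\xi+d\theta\xi\le-(W-1)\xi+(d+1)\theta\xi=-W\theta\xi,
$$
as required.

After $r$ rounds, therefore, $z(Q)\le-W\theta^r\xi_0\le-\theta^{r+1}$. Averaging the second group of constraints in (3) gives $y\ge-1$, so the initial gap is at most $1$. ∎

For large $W$, closing any fixed fraction of the gap takes $\Omega(W/d)$ rounds. For $W\le d/(d-1)$, the gap is still never closed, although one round of lift-and-project cuts closes it. Indeed, $y\ge(W+d)x_j-We^\top x$ is valid on both $x_j=0$ and $x_j=1$, and the average of these $d$ cuts implies $y\ge0$. The case $d=W=2$ has just three variables:
$$y\ge-2x_1-2x_2,\qquad y\ge3x_1-x_2-1,\qquad y\ge3x_2-x_1-1.$$

Theorems 4 and 6 together give the threshold.

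**Corollary 7.** *Let $p\ge2$. Finitely many simple VPCs from trees with at most $k$ leaves suffice to attain the optimal value of every feasible instance with $p$ binary variables if and only if $k\ge p+1$.*

*Proof.* For sufficiency, apply Theorem 4 to the complete tree. For necessity, take $d=p$ in Theorem 6, noting that a tree with at most $p$ leaves has depth at most $p-1$. ∎

### 4.2 Pure 0-1 programs

The failure of finite convergence does not require a continuous variable. Let $d\ge2$ and $n=3d$, and partition $[n]$ into sets $J$ and $K$ of sizes $d$ and $2d$. Let $a_j=-1$ for $j\in J$ and $a_j=1$ for $j\in K$. With $\epsilon=1/(n+1)$, consider
$$\min\{(a-\epsilon e)^\top x:\ a^\top x\ge2x_j-1\text{ for all }j\in[n],\ x\in\{0,1\}^n\}.\tag{4}$$

The feasible points are the origin and the 0-1 vectors with $a^\top x\ge1$. Each face $P\cap\{x_j=1\}$ is described by the bounds and $a^\top x\ge1$. It is thus an integral polytope, on which the objective is positive. The objective is nonnegative when all variables in $J$ are zero. Hence the optimal value is $0$, and a path tree of depth $d$ on $J$ proves it.

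**Theorem 8.** *After any finite sequence of simple VPCs from trees of depth at most $d-1$, the relaxation of (4) has negative optimal value.*

*Proof.* We show that there is always some $\xi>0$ with $\xi e_i\in Q$ for all $i$. This suffices, as these points have negative cost for $i\in J$. Initially, $\xi=1/3$ works.

Let $\alpha^\top x\ge\beta$ be the next cut. Since $0\in P_I$, we have $\beta\le0$. If $\beta<0$, it is enough to decrease $\xi$. Suppose $\beta=0$. We prove that $\alpha\ge0$, so that the cut is redundant.

Let $t$ be the leaf containing the origin. If $x_i$ is free at $t$, then $\xi e_i\in Q^t$, and so $\alpha_i\ge0$. If $k\in K$, then $e_k\in P_I$, and so $\alpha_k\ge0$.

Descend from the sibling of $t$ to a leaf $t'$, taking the value $1$ at branchings in $J$ and $0$ at branchings in $K$. At $t'$, at most $d-2$ variables of $J$ are fixed to $0$, and at most one variable of $K$ is fixed to $1$. At least $d+1$ variables of $K$ are free. Some $x_i$ with $i\in J$ is free as well, and it is then free at $t$.

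The objective equals $(1-\epsilon)a^\top x-2\epsilon\sum_{j\in J}x_j$. By these counts, $Q^{t'}$ has points with $a^\top x=1$ and all free variables of $J$ equal to $1$, and these are its optimal points. The vertex $p^{t'}$ of Proposition 2 is integral and has at least two ones in $J$. It therefore has at least three ones in $K$, two of which are at free indices $k$ and $k'$.

The point $p^{t'}-e_i-e_k$ lies in $Q^{t'}$, so Proposition 2 gives $\alpha_i+\alpha_k\le0$. Thus $\alpha_k=0$, and likewise $\alpha_{k'}=0$. For each $j\in J$, the point $e_j+e_k+e_{k'}$ lies in $P_I$, which now gives $\alpha_j\ge0$. ∎

## 5 Adding every cut

A tighter relaxation can have weaker simple VPCs, because its leaf optima may be in less useful positions. We show that this can persist through infinitely many rounds.

Let $d\ge2$. Call $v\in\{0,1\}^d$ *even* or *odd* according to the parity of $e^\top v$. For $0<\delta<1/2$, define
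$$
\phi(x)=\min\Big\{1,\ \min_{v\text{ odd}}\Delta_v(x)\Big\},\qquad
f_\delta(x)=\max\Big\{-\delta\phi(x),\ \max_{v\in\{0,1\}^d}\big(1-3\Delta_v(x)\big)\Big\}.
$$
For rational $\delta_0\in(0,1/2)$, our instance is
$$\min\{y:\ y\ge f_{\delta_0}(x),\ x\in\{0,1\}^d\},\tag{5}$$
with one constraint for each affine piece of $f_{\delta_0}$. Its optimal value is $1$. Its relaxation has value $-\delta_0$, attained at the center of the cube. As before, all nontrivial cuts have the form $y\ge\ell(x)$.

We call $y\ge1-3\Delta_v(x)$ the *corner constraint* of $v$; these constraints crop the cube as in [5]. We also use Jeroslow's theorem [9] that the convex hull of the even vertices is $\{x\in[0,1]^d:\phi(x)=1\}$.

A relaxation has *type $\delta$* if, over the boundary of the cube, it coincides with the epigraph of $f_\delta$. Put
$$\rho=\frac{1+\delta}{3+\delta},\qquad \delta'=\delta(1-2\rho)=\frac{\delta(1-\delta)}{3+\delta}\in\Big(0,\frac\delta3\Big).$$
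On an edge of the cube, at distance $\xi$ from the even endpoint,
$$f_\delta=\max\{1-3\xi,\ -\delta(1-\xi),\ 3\xi-2\}.\tag{6}$$
This function has value $-\delta/2$ at the midpoint. Its unique minimizer is $\xi=\rho$, with value $-\delta(1-\rho)$.

The next two results show that adding all cuts turns type $\delta$ into type $\delta'$. Let $\mathcal T_i$ be the complete tree on all binary variables except $x_i$. Its leaves are the edges parallel to $e_i$.

**Proposition 9.** *Let $Q$ have type $\delta$, and let $i\in[d]$ and $\tau\in\{0,1\}$. Let $\psi$ be obtained by substituting $x_i=\tau$ into one of the affine functions defining $\phi$. Then*
$$y\ge-\delta'\psi(x)-\delta|x_i-\tau|\tag{7}$$
*is a simple VPC from $\mathcal T_i$.*

*Proof.* Consider a leaf with even endpoint $w$ and odd endpoint $v$. If $w_i=\tau$, then $\psi\ge1$ on this edge. At the leaf optimum, the right-hand side of (7) is then at most $-\delta'-\delta\rho=-\delta(1-\rho)$. If $v_i=\tau$, the same bound follows from $\psi\ge0$. So the optimum satisfies (7).

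By (6), some constraint $y\ge\ell(x)$ of $Q$ has $\ell=-\delta\Delta_v$ on this edge. Write $\ell=-\sum_k\mu_k|x_k-v_k|$, where $\mu_i=\delta$. At the midpoints of the other edges at $v$, we have $\ell\le f_\delta=-\delta/2$, and so $\mu_k\ge\delta$ for all $k$.

In the coordinates $\xi_k=|x_k-w_k|$, the following constraints form a cobasis at the leaf optimum:
$$y+3\sum_k\xi_k\ge1,\qquad y-\delta\xi_i+\sum_{k\ne i}\mu_k\xi_k\ge-\delta,\qquad-\xi_k\ge0\quad(k\ne i).$$
Every form $y+\sum_kb_k\xi_k$ with all $|b_k|\le\delta$ is a nonnegative combination of these left-hand sides. Indeed, a convex combination of the first two matches $b_i$ and has its other $\xi$-coefficients at least $\delta$, and the branching constraints reduce those to $b_k$. Taking $b=0$ shows that the cobasis is optimal. Inequality (7) also has this form and holds at the apex, so it holds on the cone. ∎

No shallow tree improves on these cuts over the boundary of the cube. The reason is that leaf optima can touch only even corner constraints, and neighboring leaves disagree about which corners are even.

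**Proposition 10.** *Let $Q$ have type $\delta$, and let $y\ge\ell(x)$ be a simple VPC from a tree of depth at most $d-1$. Then $\ell\le-\delta'\phi$ on $[0,1]^d$.*

*Proof.* Fix a leaf, let $F$ be its face of the cube, and let $(\hat x,\hat y)$ be its vertex from Proposition 2. Since $F$ contains an edge, $-\delta\le\hat y\le-\delta/2$. It follows that $\Delta_v(\hat x)\ge1/2$ for every odd $v$. If the corner constraint of $w$ is tight, then $\Delta_w(\hat x)\le(1+\delta)/3<1/2$. Thus at most one corner constraint is tight, and its vertex $w$ is even and lies in $F$.

The point $\hat x$ minimizes $f_\delta-\ell$ over $F$. By linear programming duality, there is a convex combination $\tilde\ell$ of the pieces of $f_\delta$ tight at $\hat x$ such that $\hat x$ minimizes $\tilde\ell-\ell$ over $F$. Write
$$\tilde\ell=\lambda(1-3\Delta_w)+(1-\lambda)m,\qquad \lambda\in[0,1],$$
where $m\le-\delta\phi$ is affine with coefficients in $[-\delta,\delta]$. The first term is absent if no corner constraint is tight. As $\ell(\hat x)\le\hat y=\tilde\ell(\hat x)$, we have $\ell\le\tilde\ell$ on $F$. Since $1-3\Delta_w\le-2$ at all vertices other than $w$,
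$$\ell(v)\le-\delta\phi(v)\ \text{ for vertices }v\ne w\text{ of }F,\qquad \ell(w)\le\lambda-(1-\lambda)\delta.\tag{8}$$

We next bound $\lambda$. For a vertex $v$, let $D_i(v)=\ell(v)-\ell(v\oplus i)$. This depends only on $v_i$ and changes sign when $v_i$ is flipped. If the corner constraint of $w$ is tight, then each free coordinate of $\hat x$ can move away from $w$ within $F$. Minimality of $\hat x$ gives
$$D_i(w)\ge3\lambda-(1-\lambda)\delta\ge-\delta\qquad\text{for every free }i.\tag{9}$$

We claim that every odd vertex $v\in F$ has $D_i(v)\le\delta$ for some free $i$. If the corner constraint of $w$ is tight, choose a free $i$ with $v_i\ne w_i$ and apply (9). Otherwise, choose a free $i$ with $\hat x_i\ne v_i$. This coordinate can move toward $v$, so $D_i(v)\le m(v)-m(v\oplus i)\le\delta$. The claim therefore holds in every leaf.

Now suppose the corner constraint of $w$ is tight in leaf $t$, and let $x_j$ be the last variable branched on above $t$. The odd vertex $v=w\oplus j$ lies in a leaf $t'$ in the subtree rooted at the sibling of $t$. By the claim, $D_i(v)\le\delta$ for some $i$ free at $t'$, and hence free at $t$. Since $v_i=w_i$, inequality (9) for $t$ yields $\lambda\le2\delta/(3+\delta)$. By (8),
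$$\ell(w)\le-\delta+\frac{2\delta(1+\delta)}{3+\delta}=-\delta'.$$

We have shown that $\ell\le0$ at odd vertices and $\ell\le-\delta'$ at even vertices. It remains to write each $x\in[0,1]^d$ as a convex combination of vertices with total weight $\phi(x)$ on the even ones. If $\phi(x)=1$, use Jeroslow's theorem. Otherwise, $\phi(x)=\Delta_v(x)<1$ for some odd $v$, and
$$x=(1-\Delta_v(x))\,v+\sum_i|x_i-v_i|\,(v\oplus i).\qquad∎$$

There are finitely many trees and cobases, so a single round can add cuts that imply all simple VPCs from trees of depth at most $d-1$. Call such a round *exhaustive*.

**Theorem 11.** *Consider (5) and trees of depth at most $d-1$.*

1. *Under exhaustive rounds, the bound stays negative and converges to $0$. The fraction of the gap closed converges to $\delta_0/(1+\delta_0)$.*
2. *Five simple VPCs, added in three rounds, close the entire gap.*

*Proof.* Suppose $Q$ has type $\delta$. The cuts (7) imply $y\ge-\delta'\phi(x)$ over every facet of the cube. By Proposition 10, no simple VPC removes a point of $Q$ satisfying this inequality. An exhaustive round therefore gives a relaxation of type $\delta'$.

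By induction, the relaxation after $r$ rounds has type $\delta_r$, with $0<\delta_r\le3^{-r}\delta_0$. The midpoint of an edge shows that its value is at most $-\delta_r/2$. For $r\ge1$, its value is at least $-\delta_{r-1}$, because $y\ge-\delta_{r-1}$ is a simple VPC in round $r$. This proves the first statement.

For the second, let $\delta=\delta_0$. In the first round, add only the two cuts (7) with $i=1$ and $\psi=1$:
$$y\ge-\delta'-\delta x_1,\qquad y\ge-\delta'-\delta(1-x_1).$$
On each leaf of $\mathcal T_2$, the lower boundary is now the maximum of (6) and $-\delta'$. Since $\delta'<\delta/3$, its minimizers form the interval
$$\frac{1+\delta'}3\le\xi\le\frac{2-\delta'}3.$$

At either end of this interval, the corner constraint of the nearer endpoint $v$ is tight. Together with the tight new cut and the branching constraints, it forms an optimal cobasis. On that cone, $y\ge1-3|x_2-v_2|$. Choosing the end with $v_2=0$ in all leaves, and then the end with $v_2=1$, gives two cuts for the second round:
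$$y\ge1-3x_2,\qquad y\ge1-3(1-x_2).$$
Both leaves of the split on $x_2$ now have value $1$, so $y\ge1$ is a simple VPC in the third round. ∎

The stalling in Theorem 11 is not caused by unlucky tie-breaking, since all optimal cobases are used. Pruning by bound would not help either, since every leaf has negative value and every feasible solution has value at least $1$.

## 6 Conclusion & open problems

Relaxing each leaf to one basis cone changes the convergence theory of disjunctive cuts for 0-1 programs. Two-term disjunctions no longer suffice, and the parameter that governs finite convergence is the depth of the tree. This gives a reason for deep disjunctions beyond avoiding the numerical cost of recursion: they reach bounds that no finite amount of recursion with shallower trees can reach.

The sequences in Section 3 establish what is possible and are not intended as practical algorithms. We do not know whether the number of cuts can be made polynomial in the size of the given tree, or whether Theorem 5 holds without equality branching. It is also open whether a suitable choice of two-leaf simple VPCs, with no cut ever deleted, can always approach the optimal value in the limit. Finally, our negative results concern unstrengthened cuts, and their counterparts under monoidal strengthening [11] remain to be determined.
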